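# Decentralized online multi-task classification: the minimax regret on every network

Claude

*Autonomous unpublished manuscript*

**Abstract** In decentralized online multi-task classification, $m$ related tasks are randomly allocated to $m$ nodes on every round, and information travels one link per round. A regret of order $\sqrt T$ is known to be attainable, but its correct dependence on the network and on the relationship matrix $B$ has not been identified. We present an algorithm that shares different components of $B^{-1}$ over different distances, together with lower bounds for all algorithms. For the matrix analyzed by Zhang et al. (2018), the bounds match up to an absolute constant on every connected network. For arbitrary $B$ they match up to a factor $\mathcal O(\log m)$. On $q$-dimensional grids the regret is controlled by the Schatten $(q+1)$-norm of $B^{-1}$, and this is tight whenever the tasks play symmetric roles.

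**Keywords** Decentralized learning · Multi-task learning · Minimax regret

## 1 Introduction

Online multi-task learning lets an example from one task improve the classifiers of the others. A standard way to do so is to fix a positive definite relationship matrix $B$ and to spread each gradient over the tasks through $B^{-1}$ (Evgeniou et al. 2005; Cavallanti et al. 2010). The basic choice is

$$B_b^{-1}=\frac1{b+1}\Big(I+\frac bm\mathbf 1\mathbf 1^\top\Big),$$

where a larger $b\ge0$ expresses a stronger similarity among the $m$ tasks.

Zhang et al. (2018) brought this approach to networks without a master. Every node serves every task, and the $m$ instances of a round are randomly allocated to the $m$ nodes. For instances in the unit ball and comparators of $B_b$-norm at most $U$, their Theorem 4 with the best step size bounds the regret of their algorithm DOM by

$$U\sqrt{mT\,\frac{b+m}{b+1}\,(1+4C_0\Delta)}. \tag{1}$$

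Here $C_0$ is a norm-equivalence constant and $\Delta\ge4m^3$ is a mixing constant of the network.

Later research offers better tools. Delayed-gradient methods pay only the square root of the diameter (Hsieh et al. 2022), and cutting the network into clusters can pay less (van der Hoeven et al. 2022). These tools do not settle the multi-task problem, because no single cluster size suits all of $B^{-1}$. A direction common to all tasks is observed at every node and needs little communication. A direction specific to one task is observed once per round in the whole network, so its gradients must travel far and become stale.

Our contribution has two parts. The first is an algorithm that gives each component of $B^{-1}$ its own clusters. The second is a lower bound that applies even when messages have unlimited size. Together they show that the minimax regret for $B_b$ is, up to absolute constants,

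$$U\sqrt{mT\,\frac{b+\Gamma^2}{b+1}}, \tag{2}$$

where $\Gamma$ is an explicit function of the ball volumes of the network and $\Gamma^2\le\lceil\sqrt m\rceil$. Thus the factor $1+4C_0\Delta$ in (1) disappears, and $b+m$ becomes at most $b+\lceil\sqrt m\rceil$. We also determine the regret for every $B$ up to a logarithmic factor, and obtain a spectral formula that is tight on grids.

Section 2 describes the algorithm and Sect. 3 states the bounds. Section 4 evaluates them on standard networks, and Sect. 5 discusses earlier work and concludes. Proofs are in the appendices.

**Notations:** Nodes are indexed by $i,j$, tasks by $k$ and rounds by $s,t$. The hop distance is $\rho(i,j)$, and $N_i(r)=\{j:\rho(i,j)\le r\}$. Standard basis vectors are written $\mathbf e_k$. We put $\Sigma=B^{-1}$ and $L^2=\max_k\Sigma_{kk}$. For $M\succeq0$ let $\langle G,G'\rangle_M=\operatorname{tr}(G^\top MG')$, $\|G\|_M^2=\langle G,G\rangle_M$, and

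$$S(M)=\max_{\boldsymbol\varepsilon\in\{\pm1\}^m}\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon .$$

The function $S$ is monotone and subadditive, and it equals the trace on diagonal matrices.

## 2 Decentralized multi-task classification with multi-radius sharing (DMS)

### 2.1 Problem formulation

The network is a connected undirected graph on $m\ge2$ nodes. On round $t=1,\dots,T$, a uniform permutation $\sigma_t$ is drawn independently of the past. Node $i$ receives the task index $\sigma_t(i)$ and an instance $\mathbf x_{i,t}\in\mathbb R^d$ with $\|\mathbf x_{i,t}\|\le1$. It outputs a margin $\hat q_{i,t}$, observes a label $y_{i,t}\in\{\pm1\}$, and exchanges one message with each neighbor.

We call a pair $(i,t)$ a *slot*. The data of slot $(j,s)$ can influence the prediction at another slot $(i,t)$ only if $s<t$ and $\rho(i,j)\le t-s$. We write this transitive relation as $(j,s)\prec(i,t)$.

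A comparator is a matrix $W\in\mathbb R^{m\times d}$ with one row $\mathbf w^k$ per task. Its norm $\|W\|_B$ is the $B\otimes I_d$ norm of Zhang et al. The regret is

$$R_T(W)=\sum_{t=1}^T\sum_{i=1}^m\Big([1-y_{i,t}\hat q_{i,t}]_+-[1-y_{i,t}\langle\mathbf w^{\sigma_t(i)},\mathbf x_{i,t}\rangle]_+\Big),$$

and the minimax regret is

$$\mathcal R_T=\inf_{\text{algorithms}}\ \sup_{\text{adversaries}}\ \mathbb E\max_{\|W\|_B\le U}R_T(W).$$

The adversary may choose the data of round $t$ from the past play and $\sigma_1,\dots,\sigma_t$. Algorithms know the network, $B$, $U$ and $T$. They may share random bits and send messages of any size.

### 2.2 Node update

The algorithm is specified by a *plan*, which consists of:

- finitely many components $M_a\succeq0$ with $\sum_aM_a\succeq\Sigma$;
- for each $a$, a partition $\mathcal P_a$ of the nodes into clusters, where $C_a(i)$ denotes the cluster of node $i$;
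- for each $C\in\mathcal P_a$, an integer period $r_C\ge\max\{1,\max_{i,j\in C}\rho(i,j)\}$ and a weight $p_C>0$, with $\sum_{C\in\mathcal P_a}p_C=1$.

Clusters of different components are treated as distinct objects.

Let $\mathbf g_{i,t}=-y_{i,t}\mathbf x_{i,t}$ if $y_{i,t}\hat q_{i,t}<1$, and $\mathbf g_{i,t}=\mathbf 0$ otherwise. Put $G_{i,t}=\mathbf e_{\sigma_t(i)}\mathbf g_{i,t}^\top$. Each cluster groups the rounds into blocks of length $r_C$ and forms the sums

$$G_{C,h}=\sum_{i\in C}\ \sum_{t:\lceil t/r_C\rceil=h}G_{i,t}.$$

Node $i$ predicts with the weight matrix

$$V_{i,t}=-\eta\sum_a\frac{M_a}{p_C}\sum_{h\le\lceil t/r_C\rceil-2}G_{C,h},\qquad C=C_a(i). \tag{3}$$

### 2.3 Nodes communication

The packet $(\sigma_t(j),\mathbf g_{j,t})$ is forwarded along a fixed shortest-path tree rooted at $j$. Every gradient in (3) is more than $r_C$ rounds old, so it has already reached node $i$. A link carries at most one packet per root on each round. This amounts to $md$ real numbers, as in DOM, plus $m$ task indices.

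**Algorithm 1** DMS, on round $t$ at node $i$

1. Compute $V_{i,t}$ by Eq. (3).
2. Receive $\sigma_t(i)$ and $\mathbf x_{i,t}$, and output $\hat q_{i,t}=\mathbf e_{\sigma_t(i)}^\top V_{i,t}\mathbf x_{i,t}$.
3. Observe $y_{i,t}$ and compute $\mathbf g_{i,t}$.
4. Send the new packet, and forward the packets received on the previous round.

## 3 Theoretical analysis

### 3.1 Proof setup

For real $n\ge1$ define

$$\tau_i(n)=\min\{r\in\{1,2,\dots\}:r\,|N_i(r)|\ge n\},\qquad \Gamma(n)=\frac1m\sum_{i=1}^m\sqrt{\tau_i(n)} .$$

Informally, $\tau_i(n)$ is how long node $i$ waits for fresh news about a given group of $m/n$ tasks. The quantity $\Gamma$ in (2) is $\Gamma(m)$. Both functions are nondecreasing, $\Gamma(1)=1$, and

$$|\tau_i(n)-\tau_j(n)|\le\rho(i,j),\qquad \tau_i(n')\le\lceil n'/n\rceil\,\tau_i(n),\qquad \tau_i(m)\le\lceil\sqrt m\rceil\le\sqrt{2m}. \tag{4}$$

These follow, in order, from $N_j(r)\subseteq N_i(r+\rho(i,j))$, from the monotonicity of balls, and from $|N_i(r)|\ge\min\{m,r+1\}$.

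The *cost* of a plan is $c=c_1+c_2$, where, with $C=C_a(i)$,

$$c_1=\frac1{m^2}\sum_iS\Big(\sum_a\frac{r_C|C|}{p_C}M_a\Big),\qquad c_2=\frac1m\sum_i\sum_a\frac{\operatorname{tr}M_a}{p_C}. \tag{5}$$

The first term charges for staleness. The second charges for the fact that a cluster sees only a sample of the tasks.

The next assumption is used only for the lower bounds.

**Assumption 1** With $d_0=\lceil U^2L^2\rceil$, we have $d\ge d_0$ and $T\ge52\,m\,d_0$.

### 3.2 Plan cost and regret bound

Our first goal is to bound the regret by the cost. Define

$$Q=3\max_{\|\mathbf g_{i,t}\|\le1}\ \sum_a\sum_{C\in\mathcal P_a}\frac1{p_C}\sum_h\|G_{C,h}\|_{M_a}^2 ,$$

which depends on the allocation but not on the data.

**Lemma 1** *For every allocation, all data and every $W$, DMS satisfies*

$$R_T(W)\le\frac{\|W\|_B^2}{2\eta}+\frac\eta2Q .$$

**Lemma 2** *Every plan satisfies $\mathbb EQ\le225\,Tc$. Hence DMS with $\eta=U/(15\sqrt{Tc})$ satisfies*

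$$\mathbb E\max_{\|W\|_B\le U}R_T(W)\le15\,U\sqrt{Tc}.$$

Good clusters exist on every network, however irregular.

**Lemma 3** *Suppose that $S(M_a)\le\alpha_a$ and $\operatorname{tr}M_a\le\alpha_an_a/m$ for some $n_a\in[1,m]$. Then the components $M_a$ can be completed to a plan with $c\le25\sum_a\alpha_a\Gamma(n_a)^2$.*

Our second goal is a converse with the same network function.

**Lemma 4** *Let $n_a\in[1,m]$ and $0\preceq X_a\preceq(m/n_a)I$ for finitely many $a$. Suppose that $\sum_a[X_a]_{kk}\le1$ for every $k$, and that $X_aX_{a'}=X_a\Sigma X_{a'}=0$ for $a\ne a'$. Under Assumption 1,*

$$\mathcal R_T\ge\frac U{11}\sqrt{T\sum_a\Gamma(n_a)^2\operatorname{tr}(\Sigma X_a)} .$$

These lemmas give three theorems. In each, the upper bound is attained by DMS for all $T$ and $d$, and the lower bound holds under Assumption 1. The first concerns the matrix of Zhang et al.

**Theorem 5** *For $B=B_b$ and every connected network,*

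$$\frac U{16}\sqrt{mT\,\frac{b+\Gamma(m)^2}{b+1}}\ \le\ \mathcal R_T\ \le\ 75\,U\sqrt{mT\,\frac{b+\Gamma(m)^2}{b+1}} .$$

*The plan attaining the upper bound also has $Q\le3840\,m^2L^2T$ for every sequence of permutations.*

For an arbitrary relationship matrix, define

$$\Phi(n)=\max\{\operatorname{tr}(\Sigma X):0\preceq X\preceq(m/n)I,\ X_{kk}\le1\ \forall k\},\qquad \Psi=\max_{n\in\{1,\dots,m\}}\Gamma(n)\sqrt{\Phi(n)} .$$

**Theorem 6** *For every positive definite $B$ and every connected network,*

$$\tfrac1{11}\,U\Psi\sqrt T\ \le\ \mathcal R_T\ \le\ 300\,\big(1+2\log_2\Gamma(m)\big)\,U\Psi\sqrt T .$$

The logarithm can be removed when the tasks and the network are homogeneous. Write $\Sigma=\sum_a\lambda_a\Pi_a$, with distinct eigenvalues $\lambda_1>\lambda_2>\cdots$ and eigenprojections $\Pi_a$ of rank $m_a$. Call $B$ *balanced* if each $\Pi_a$ has constant diagonal. This holds whenever $B$ is invariant under a transitive group of task permutations.

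Let $v^-(r)=\min_i|N_i(r)|$ and $v^+(r)=\max_i|N_i(r)|$, and put

$$\mu^\pm=\min\Big\{\mu\ge\lambda_1:\ \sum_a\frac{m_a\lambda_a}{v^\pm(\mu/\lambda_a)}\le\mu\Big\}. \tag{6}$$

**Theorem 7** *For every $B$ we have $\mathcal R_T\le34\,U\sqrt{mT\mu^-}$. For balanced $B$ we have $\mathcal R_T\ge\frac1{32}U\sqrt{mT\mu^+}$. In particular, on a $q$-dimensional grid or torus with equal sides, every balanced $B$ satisfies*

$$\mathcal R_T=\Theta\Big(U\sqrt{mT\,\|B^{-1}\|_{q+1}}\Big),$$

*where $\|\Sigma\|_p=(\operatorname{tr}\Sigma^p)^{1/p}$ and the constants depend only on $q$.*

The labels used for Lemma 4 react to the allocation. In high dimension, a network term persists even for data fixed beforehand.

**Proposition 8** *Let $B=B_b$, $\ell=\min_i\tau_i(m)$ and $N=\lfloor T/\ell\rfloor$. Suppose that $d>N$ and $4m\le U^2\le4(b+1)mN$. Put $\delta=U/(2\sqrt{(b+1)mN})$ and $K=\lceil\log_2(16/\delta)\rceil$. There are random task data, independent of the allocation, on which every algorithm satisfies*

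$$\mathbb E\max_{\|W\|_B\le U}R_T(W)\ge\frac U{68K}\sqrt{\frac{mT\ell}{b+1}} .$$

**Remark:** (1) After rescaling $\eta$, the bound in Theorem 4 of Zhang et al. has the form of Lemma 1 with $m^2L^2T(1+4C_0\Delta)$ in place of $Q$. The last claim of Theorem 5 therefore replaces $1+4C_0\Delta$ by an absolute constant even for the worst permutations.

(2) A network matches the fully connected rate $U\sqrt{mT}$, up to constants, exactly when $b+1=\Omega(\Gamma(m)^2)$.

(3) The plan behind Theorem 7 follows a simple rule: an eigenspace of $B^{-1}$ with eigenvalue $\lambda$ is shared over radius $\mu^-/\lambda$.

## 4 Comparison on standard networks

We evaluate the bounds analytically on the three topologies tested by Zhang et al. The order of $\Gamma(m)$ is $1$ on the full network, $m^{1/6}$ on the square grid and $m^{1/4}$ on the ring.

Table 1 includes two baselines. In the first, each node runs multi-task gradient descent alone, which gives (1) without the factor $1+4C_0\Delta$. The second applies the delay bound of Hsieh et al. (2022) to the summed gradient of each round, with delay equal to the diameter.

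**Table 1** Order of the regret bounds for $B_b$, in units of $U\sqrt{mT}$, with $\beta=(b+1)^{-1/2}$

| Method | Full | Grid | Ring |
|---|---|---|---|
| No communication | $1+\beta m^{1/2}$ | $1+\beta m^{1/2}$ | $1+\beta m^{1/2}$ |
| Delayed global update | $1$ | $m^{1/4}$ | $m^{1/2}$ |
| **DMS (minimax)** | $1$ | $1+\beta m^{1/6}$ | $1+\beta m^{1/4}$ |

On these networks $\ell=\Theta(\Gamma(m)^2)$. Under the conditions of Proposition 8, the terms $\beta m^{1/6}$ and $\beta m^{1/4}$ are therefore necessary for fixed data too, up to a factor logarithmic in $(b+1)T$.

Splitting $\Sigma$ into components is essential for a small cost. On the ring every cluster has $r_C\ge|C|/3$. By Cauchy–Schwarz, a plan for $B_b$ with a single component has

$$c\ge\frac1m\Big(\sum_C|C|\sqrt{r_C+\operatorname{tr}\Sigma/|C|}\Big)^2\ge m\sqrt{\operatorname{tr}\Sigma}.$$

At $b=\sqrt m$ this is $m^{5/4}$, whereas two components give $c=\mathcal O(m)$.

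## 5 Related work and conclusion

Earlier work comes from decentralized online learning and from online multi-task learning, which we discuss in turn.

The closest work is van der Hoeven et al. (2022). For one task and adversarial activations, they bound the regret, up to logarithms, by a sum over clusters of the square root of the diameter times the number of activations. They combine learners by adding iterates, following Cutkosky (2019). The idea of clustering is theirs, and for $B=I$ their bound applied to our partition gives our upper bound up to logarithms. What we add is the treatment of an arbitrary $B$, the optimal partitions under random allocation, and lower bounds for each network.

Cesa-Bianchi et al. (2019) trade radius against delay for bandits, and Cesa-Bianchi et al. (2020) study random activations without forwarding. Another line charges each node for the losses of all nodes. Its dependence on the spectral gap is known up to logarithms (Wan et al. 2024), also under compression (Yang et al. 2026). That is a different regret, and its lower bounds do not apply here.

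In multi-task learning, Cesa-Bianchi et al. (2022) obtain centralized bounds in terms of the task variance, and Achddou et al. (2024) extend them to networks. In those models each task stays with one agent. The difficulty here is that tasks move faster than messages.

Our proofs borrow several ideas. Lemma 2 follows the analysis of random submatrices by Rudelson and Vershynin (2007) and Tropp (2009). The greedy centers of Lemma 3 resemble those of Mettu and Plaxton (2003). Lemma 4 replaces the repeated labels of delayed prediction (Weinberger and Ordentlich 2002) by signs of Gaussian innovations (Kailath 1968). The telescoping in Theorem 6 comes from real interpolation (Bergh and Löfström 1976).

To conclude, the minimax regret in the model of Zhang et al. is determined by ball volumes, up to absolute constants that we have not optimized. For general $B$ on general networks, the logarithmic gap in Theorem 6 remains open. Unlike DOM, our algorithm needs the topology in advance and forwards individual gradients.

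## Appendix A: Proof for Lemma 1

Let $G=\sum_{i,t}G_{i,t}$. By convexity of the hinge loss and Eq. (3),

$$R_T(W)\le-\langle G,W\rangle_I-\eta\sum_a\sum_{C\in\mathcal P_a}\frac1{p_C}\sum_{h'\le h-2}\langle G_{C,h},G_{C,h'}\rangle_{M_a}.$$

For each cluster, expand the square of the sum and bound the products of adjacent blocks. This gives

$$2\sum_{h'\le h-2}\langle G_{C,h},G_{C,h'}\rangle_{M_a}\ge\Big\|\sum_hG_{C,h}\Big\|_{M_a}^2-3\sum_h\|G_{C,h}\|_{M_a}^2 .$$

Since the weights sum to one, Cauchy–Schwarz gives $\sum_{C\in\mathcal P_a}p_C^{-1}\|\sum_hG_{C,h}\|^2_{M_a}\ge\|G\|^2_{M_a}$. Using $\sum_aM_a\succeq\Sigma$, we obtain

$$R_T(W)\le\|W\|_B\|G\|_\Sigma-\frac\eta2\|G\|_\Sigma^2+\frac\eta2Q\le\frac{\|W\|_B^2}{2\eta}+\frac\eta2Q.\qquad\square$$

## Appendix B: Proof for Lemma 2

We use two standard facts.

**(F1)** If $A\succeq0$ and $\|\mathbf g_e\|\le1$ for all $e$, then $\sum_{e,e'}A_{ee'}\langle\mathbf g_e,\mathbf g_{e'}\rangle\le\frac\pi2\max_{\boldsymbol\varepsilon}\boldsymbol\varepsilon^\top A\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon$ ranges over sign vectors (Nesterov 1998).

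**(F2)** Independent bounded random vectors $\xi_e$ in a Euclidean space satisfy

$$\mathbb E\sup_{\|\mathbf z\|\le1}\Big|\sum_e\big(|\langle\xi_e,\mathbf z\rangle|-\mathbb E|\langle\xi_e,\mathbf z\rangle|\big)\Big|^2\le16\sum_e\mathbb E\|\xi_e\|^2 .$$

This is symmetrization followed by contraction, each costing a factor 2 in the $L^2$ norm (Ledoux and Talagrand 1991, Sect. 6.1 and Theorem 4.12).

*Reduction to signs.* Take one copy of $\mathbb R^m$ for each triple $(a,C,h)$. Let $\phi_{i,t,k}$ equal $p_C^{-1/2}M_a^{1/2}\mathbf e_k$ in the copies with $C=C_a(i)$ and $h=\lceil t/r_C\rceil$, and zero elsewhere. Then

$$Q=3\max_{\mathbf g}\Big\|\sum_{i,t}\phi_{i,t,\sigma_t(i)}\mathbf g_{i,t}^\top\Big\|_F^2 .$$

For any array $\kappa=(\kappa_t(i))$ of task indices, define

$$Z(\kappa)=\max_{\|\mathbf z\|\le1}\sum_{i,t}|\langle\phi_{i,t,\kappa_t(i)},\mathbf z\rangle|=\max_{\varepsilon_{i,t}=\pm1}\Big\|\sum_{i,t}\varepsilon_{i,t}\phi_{i,t,\kappa_t(i)}\Big\| .$$

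By (F1), $Q\le\frac{3\pi}2Z(\sigma)^2$.

*Reduction to independent tasks.* Let all $\kappa_t(i)$ be independent and uniform. On each round, for each task that was drawn, keep one uniformly chosen node that drew it. Set $\sigma_t=\kappa_t$ on the kept nodes, and extend $\sigma_t$ uniformly to a permutation.

Relabeling the tasks preserves this experiment and leaves the kept set unchanged. Hence $\sigma_t$ is uniform and independent of the kept set. By symmetry, each node is kept with probability $1-(1-1/m)^m>0.63$. Testing $Z(\kappa)$ with the maximizer $\mathbf z$ of $Z(\sigma)$ gives $\mathbb E[Z(\kappa)\mid\sigma]\ge0.63\,Z(\sigma)$. Therefore $\mathbb EZ(\sigma)^2\le0.63^{-2}\,\mathbb EZ(\kappa)^2$.

*Mean and fluctuation.* Put $\xi_{i,t}=\phi_{i,t,\kappa_t(i)}$, so that $\sum_{i,t}\mathbb E\|\xi_{i,t}\|^2=Tc_2$. With $\boldsymbol\varepsilon_{i,t}$ ranging over $\{\pm1\}^m$,

$$\Big(\sup_{\|\mathbf z\|\le1}\sum_{i,t}\mathbb E|\langle\xi_{i,t},\mathbf z\rangle|\Big)^2=\frac1{m^2}\max_{\boldsymbol\varepsilon}\sum_{a,C,h}\frac1{p_C}\Big\|\sum_{i\in C,\ \lceil t/r_C\rceil=h}\boldsymbol\varepsilon_{i,t}\Big\|_{M_a}^2\le Tc_1 .$$

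The last step applies Cauchy–Schwarz to the at most $r_C|C|$ terms of each inner sum, and then collects the terms of each slot.

By (F2) and Minkowski's inequality, $\mathbb EZ(\kappa)^2\le T(\sqrt{c_1}+4\sqrt{c_2})^2\le17\,Tc$. Finally, $\frac{3\pi}2\cdot0.63^{-2}\cdot17<225$. The regret bound follows from Lemma 1. $\square$

## Appendix C: Proof for Lemma 3

Since $S$ is subadditive, it suffices to treat one component $M$ with parameters $\alpha$ and $n$. Write $\tau_i=\tau_i(n)$.

Scan the nodes in nondecreasing order of $\tau_i$. If an earlier center lies within distance $4\tau_i$ of node $i$, attach $i$ to one such center. Otherwise make $i$ a center, attached to itself. The center $j(i)$ of node $i$ satisfies $\tau_{j(i)}\le\tau_i$ and $\rho(i,j(i))\le4\tau_i$.

Two centers are farther apart than four times the larger of their $\tau$-values. So the balls $N_j(\tau_j)$ around the centers are disjoint.

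Moreover, every node $i$ in such a ball has $\tau_i\ge\frac34\tau_j$. Indeed, if $\tau_i<\tau_j$, then $j(i)$ is a center scanned before $j$, and so $4\tau_j<\rho(j,j(i))\le\tau_j+4\tau_i$.

The clusters are the nonempty sets

$$C=\{i:j(i)=j,\ 2^l\tau_j\le\tau_i<2^{l+1}\tau_j\},\qquad l=0,1,\dots$$

The period $r_C=16\cdot2^l\tau_j$ exceeds all distances within $C$, and $r_C\le16\tau_i$ for every $i\in C$. Choose $p_C$ proportional to

$$\gamma_C=|C|\sqrt{r_C}+\frac n{2\sqrt{r_C}} .$$

The first terms sum to at most $4m\Gamma(n)$. The second terms belonging to one center $j$ sum to at most

$$\frac n{8\sqrt{\tau_j}}\sum_{l\ge0}2^{-l/2}\le\frac n{2\sqrt{\tau_j}}\le\frac12|N_j(\tau_j)|\sqrt{\tau_j}\le\sum_{i\in N_j(\tau_j)}\sqrt{\tau_i}.$$

Since these balls are disjoint,

$$\sum_C\gamma_C\le5m\Gamma(n). \tag{7}$$

As $\gamma_C^2\ge r_C|C|^2+n|C|$, the contribution of $M$ to the cost is at most

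$$\frac\alpha{m^2}\sum_C\frac{r_C|C|^2+n|C|}{p_C}\le\frac\alpha{m^2}\Big(\sum_C\gamma_C\Big)^2\le25\,\alpha\,\Gamma(n)^2.\qquad\square$$

## Appendix D: Proof for Lemma 4

Write $\Gamma_a=\Gamma(n_a)$, $\tau_{i,a}=\tau_i(n_a)$ and $\theta=\sum_a\Gamma_a^2\operatorname{tr}(\Sigma X_a)$. We may assume $\theta\ge S(\Sigma)$. Otherwise, replace the family by the single matrix $\boldsymbol\varepsilon\boldsymbol\varepsilon^\top$ with $n=1$, where $\boldsymbol\varepsilon$ attains $S(\Sigma)$.

We first construct labels for one epoch of $T_0=\lceil\sqrt m\rceil$ rounds. Each label will be a fair coin given everything its node can know, while the label sums will be large.

*Step 1: hidden variables.* Let $\mathbf z=(\mathbf z_{a,s})$, for $-T_0<s\le T_0$, consist of independent standard Gaussian blocks in $\mathbb R^m$. At the slot $e=(i,t)$, call the block $(a,s)$ *expired* if $s\le t-\tau_{i,a}$, and *live* if $t-\tau_{i,a}<s\le t$. By (4), there are exactly $\tau_{i,a}$ live blocks for each $a$. Let $P_e$ denote restriction to the live blocks.

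Let $\psi_{e,k}$ equal $\tau_{i,a}^{-1/2}X_a^{1/2}\mathbf e_k$ on each live block $(a,s)$, and zero elsewhere. Then $\|\psi_{e,k}\|^2=\sum_a[X_a]_{kk}\le1$. Take independent standard Gaussians $\xi_e,\xi'_e$, and put

$$\psi_e=\psi_{e,\sigma_t(i)},\qquad o_e=\langle\psi_e,\mathbf z\rangle+\xi_e .$$

Let $\mathcal F_e$ be generated by the allocation, the blocks expired at $e$, and the pairs $(o_{e'},\xi'_{e'})$ with $e'\prec e$. If $e'=(j,t')\prec e$, then (4) gives $t'-\tau_{j,a}\le t-\tau_{i,a}$. Together with the transitivity of $\prec$, this shows that $\mathcal F_{e'}\subseteq\mathcal F_e$.

*Step 2: labels.* Each $o_{e'}$ with $e'\prec e$ involves only blocks that are live or expired at $e$. By Gaussian conditioning, given $\mathcal F_e$ the vector $P_e\mathbf z$ is Gaussian with covariance

$$K_e=(I+F_e)^{-1},\qquad F_e=\sum_{e'\prec e}(P_e\psi_{e'})(P_e\psi_{e'})^\top .$$

Let $v_e=(P_e\psi_e)^\top K_eP_e\psi_e\in[0,1]$, and define

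$$\zeta_e=o_e-\mathbb E[o_e\mid\mathcal F_e]+\sqrt{1-v_e}\,\xi'_e,\qquad y_e=\operatorname{sign}\zeta_e .$$

This rule uses only $\sigma_1,\dots,\sigma_t$, so it is a legal adversary. Given $\mathcal F_e$, the variable $\zeta_e$ has law $\mathcal N(0,2)$. Every $y_{e'}$ with $e'\prec e$ is $\mathcal F_e$-measurable. Thus $y_e$ is a fair sign given the allocation and all labels that can reach $e$.

*Step 3: the live blocks remain uncertain.* Since $X_a^{1/2}X_{a'}^{1/2}=0$ for $a\ne a'$, averaging over the allocation gives

$$\mathbb EF_e=\frac1m\sum_{e'\prec e}\ \bigoplus_a\ (\omega_{e',a}\omega_{e',a}^\top)\otimes X_a .$$

Here, for $e'=(j,t')$, the vector $\omega_{e',a}$ equals $\tau_{j,a}^{-1/2}$ at the times $s$ for which $(a,s)$ is live at both slots, and zero elsewhere. Its norm is at most one.

It vanishes unless $t-t'\le\tau_{i,a}-1$. The number of such slots $e'\prec e$ is at most $(\tau_{i,a}-1)|N_i(\tau_{i,a}-1)|<n_a$. As $X_a\preceq(m/n_a)I$, we get $\mathbb EF_e\preceq I$. The inequality $(1+x)^{-1}\ge(3-x)/4$ for $x\ge0$ now yields $\mathbb EK_e\succeq\frac12I$.

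*Step 4: the label sums are large.* Define two vectors in $\mathbb R^m$,

$$\mathbf y=\sum_{e=(i,t)}y_e\,\mathbf e_{\sigma_t(i)},\qquad \mathbf u=\sum_{a,s}\Gamma_a\Sigma X_a^{1/2}\mathbf z_{a,s}.$$

Then $\mathbb E\|\mathbf u\|_B^2=2T_0\theta$. Also $u_k=\langle\chi_k,\mathbf z\rangle$, where $\chi_k$ has blocks $\Gamma_aX_a^{1/2}\Sigma\mathbf e_k$.

Given the allocation, $(\mathbf z,\zeta_e)$ is centered Gaussian. The covariance of $\mathbf z$ with $\zeta_e$ is $K_eP_e\psi_e$ on the live blocks and zero on the others. Since $\mathbb E|\zeta_e|/\operatorname{Var}\zeta_e=\pi^{-1/2}$, regressing $\mathbf z$ on $\zeta_e$ gives

$$\mathbb E[y_eu_{\sigma_t(i)}\mid\sigma]=\pi^{-1/2}(P_e\chi_{\sigma_t(i)})^\top K_eP_e\psi_e .$$

The matrix $K_e$ depends only on earlier rounds, so it is independent of $\sigma_t(i)$. Since $X_a^{1/2}\Sigma X_{a'}^{1/2}=0$ for $a\ne a'$,

$$Y_e:=\sum_k(P_e\psi_{e,k})(P_e\chi_k)^\top=\bigoplus_a\Gamma_a\tau_{i,a}^{-1/2}\,(\mathbf 1\mathbf 1^\top)\otimes X_a^{1/2}\Sigma X_a^{1/2}\succeq0,$$

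where $\mathbf 1$ has length $\tau_{i,a}$. By Step 3,

$$\mathbb E[y_eu_{\sigma_t(i)}]=\frac{\operatorname{tr}\big((\mathbb EK_e)Y_e\big)}{m\sqrt\pi}\ge\frac1{2m\sqrt\pi}\sum_a\Gamma_a\sqrt{\tau_{i,a}}\operatorname{tr}(\Sigma X_a).$$

Summing over the slots gives $\mathbb E\langle\mathbf y,\mathbf u\rangle\ge T_0\theta/(2\sqrt\pi)$. By Cauchy–Schwarz,

$$\nu:=\mathbb E\|\mathbf y\|_\Sigma^2\ge\frac{T_0\theta}{8\pi}.$$

Also, $\mathbf y$ is centered and is a sum of $T_0$ sign vectors. Hence $\|\mathbf y\|_\Sigma^2\le T_0^2S(\Sigma)\le26\,T_0\nu$ always.

*Step 5: repetition.* Let $N=\lfloor T/(d_0T_0)\rfloor$. Assumption 1 and $T_0^2\le2m$ give $N\ge26T_0$, and so $d_0NT_0\ge\frac{26}{27}T$.

For each $l=1,\dots,d_0$, play $N$ independent epochs in which every instance is the $l$-th basis vector of $\mathbb R^d$. Fill any remaining rounds with zero instances and independent fair labels.

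Let $\bar{\mathbf y}_l$ be the sum of the $N$ vectors $\mathbf y$ for coordinate $l$. Independence gives

$$\mathbb E\|\bar{\mathbf y}_l\|_\Sigma^2=N\nu,\qquad \mathbb E\|\bar{\mathbf y}_l\|_\Sigma^4\le3N^2\nu^2+26T_0N\nu^2\le4N^2\nu^2 .$$

Hölder's inequality then yields $\mathbb E\|\bar{\mathbf y}_l\|_\Sigma\ge\frac12\sqrt{N\nu}$.

Let column $l$ of $W$ be $Ud_0^{-1/2}\,\Sigma\bar{\mathbf y}_l/\|\bar{\mathbf y}_l\|_\Sigma$, or zero if $\bar{\mathbf y}_l=\mathbf 0$ or $l>d_0$. Then $\|W\|_B\le U$, and every entry has absolute value at most $UL/\sqrt{d_0}\le1$. The hinge loss of $W$ is therefore exactly $mT-Ud_0^{-1/2}\sum_l\|\bar{\mathbf y}_l\|_\Sigma$.

By Step 2, every algorithm has expected loss at least $mT$. Thus

$$\mathcal R_T\ge\frac U2\sqrt{d_0N\nu}\ge\frac U2\sqrt{\frac{26}{27}\cdot\frac{T\theta}{8\pi}}\ge\frac U{11}\sqrt{T\theta}.\qquad\square$$

## Appendix E: Proof for Theorem 5

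*Upper bound.* Split $\Sigma$ into $M_1=\frac b{(b+1)m}\mathbf 1\mathbf 1^\top$ and $M_2=\frac1{b+1}I$. Lemma 3 applies with $(\alpha_1,n_1)=(\frac{mb}{b+1},1)$ and $(\alpha_2,n_2)=(\frac m{b+1},m)$. Lemma 2 then gives the bound.

*Lower bound.* Apply Lemma 4 once with $(X,n)=(\mathbf 1\mathbf 1^\top,1)$ and once with $(X,n)=(I,m)$. The two values of $\Gamma(n)^2\operatorname{tr}(\Sigma X)$ are $m$ and at least $m\Gamma(m)^2/(b+1)$. The larger is at least $\frac m2\cdot\frac{b+\Gamma(m)^2}{b+1}$, and $11\sqrt2<16$.

*Arbitrary permutations.* For $M_1$ we have $r_C=16$, and (7) gives $r_C|C|/p_C\le20m$. Applying Cauchy–Schwarz within each block, its contribution to $Q$ is at most $60\,mT\operatorname{tr}M_1=60\,mTb/(b+1)$.

For $M_2$, each task occurs at most $r_C$ times in a block. So $\|G_{C,h}\|_F^2$ is at most $r_C$ times the number of slots in that block. By (7) and (4),

$$r_C/p_C\le10\,\Gamma(m)\,r_C^{3/2}\le640\lceil\sqrt m\rceil^2\le1280\,m .$$

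Its contribution is at most $3840\,m^2T/(b+1)$. Since $m^2L^2=m(b+m)/(b+1)$, the claim follows. $\square$

## Appendix F: Proof for Theorem 6

The lower bound is Lemma 4 with a single matrix.

For the upper bound, set $n_0=1$. Let $n_a$ be the largest integer $n\le m$ with $\Gamma(n)\le2\Gamma(n_{a-1})$, and stop at the first $J$ with $n_J=m$. By (4), $\Gamma(n+1)\le\sqrt2\,\Gamma(n)$. Hence $\Gamma(n_a)>\sqrt2\,\Gamma(n_{a-1})$ whenever $n_a<m$, which gives $J\le1+2\log_2\Gamma(m)$.

The matrix $X=I/2$ is strictly feasible, so semidefinite duality gives

$$\Phi(n)=\min\Big\{\operatorname{tr}D+\frac mn\operatorname{tr}E:\ D\succeq0\text{ diagonal},\ E\succeq0,\ D+E\succeq\Sigma\Big\}.$$

Let $(D_a,E_a)$ be optimal for $n_a$. We may take $E_0=0$, by moving $(\operatorname{tr}E_0)I$ into $D_0$. We may take $(D_J,E_J)=(0,\Sigma)$, because $\Phi(m)=\operatorname{tr}\Sigma$. Put

$$A_a=D_a(D_a+E_a)^{-1}\Sigma^{1/2},\qquad A'_a=E_a(D_a+E_a)^{-1}\Sigma^{1/2}.$$

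Then $A_a+A_a'=\Sigma^{1/2}$ and $A_aA_a^\top\preceq D_a(D_a+E_a)^{-1}D_a\preceq D_a$. In the same way, $A'_aA_a'^\top\preceq E_a$.

For $a=1,\dots,J$, let $Z_a=A_{a-1}-A_a=A'_a-A'_{a-1}$ and $M_a=JZ_aZ_a^\top$. Since $\sum_aZ_a=\Sigma^{1/2}$, Cauchy–Schwarz gives $\sum_aM_a\succeq\Sigma$. The two expressions for $Z_a$ give

$$M_a\preceq2J(D_{a-1}+D_a),\qquad M_a\preceq2J(E_{a-1}+E_a).$$

The function $\Phi$ is nonincreasing. So with $\alpha_a=4J\Phi(n_{a-1})$ we have $S(M_a)\le\alpha_a$ and $\operatorname{tr}M_a\le\alpha_an_a/m$. Finally, $\sum_a\alpha_a\Gamma(n_a)^2\le16J^2\Psi^2$, and Lemmas 2 and 3 give the bound $300\,JU\Psi\sqrt T$. $\square$

## Appendix G: Proof for Theorem 7

*Upper bound.* Let $M_a=\lambda_a\Pi_a$ and $\ell_a=\lfloor\mu^-/\lambda_a\rfloor\ge1$. Choose a maximal set of centers at pairwise distances greater than $2\ell_a$, and attach each node to a nearest center. Each cluster contains a ball of radius $\ell_a$ and has diameter at most $4\ell_a$. Take $r_C=4\ell_a$ and $p_C=|C|/m$.

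The matrix inside $S$ in (5) is $4m\sum_a\ell_a\lambda_a\Pi_a\preceq4m\mu^-I$, so $c_1\le4m\mu^-$. Equation (6) gives $c_2\le m\mu^-$. Lemma 2 applies, and $15\sqrt5<34$.

*Lower bound.* Balance means $[\Pi_a]_{kk}=m_a/m$. Since $11\sqrt8<32$, it suffices to find a family for Lemma 4 with $\theta:=\sum_a\Gamma(n_a)^2\operatorname{tr}(\Sigma X_a)\ge m\mu^+/8$.

If $\mu^+\le2\lambda_1$, take the single matrix $X=(m/m_1)\Pi_1$ with $n=m_1$. Then $\theta\ge m\lambda_1\ge m\mu^+/2$.

Otherwise put $\mu=\mu^+/2>\lambda_1$ and $x_a=\mu/\lambda_a$. This $\mu$ violates the inequality in (6), so

$$\omega:=\sum_a\frac{m_a}{x_av^+(x_a)}>1 .$$

Let $\nu_a=\omega x_av^+(x_a)$. Then $\sum_am_a/\nu_a=1$, and $\tau_i(\nu_a)\ge x_a$ for every $i$. Take

$$n_a=\min\{\nu_a,m\},\qquad X_a=\frac m{2n_a}\Pi_a .$$

The diagonal entries of $\sum_aX_a$ are at most $\frac12\sum_am_a(\frac1{\nu_a}+\frac1m)=1$, and the other conditions of Lemma 4 are immediate. By (4), $x_a\le2(\nu_a/n_a)\tau_i(n_a)$ for every $i$. Hence $\Gamma(n_a)^2/n_a\ge x_a/(2\nu_a)$, and

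$$\theta\ge\frac m4\sum_a\frac{m_a\lambda_ax_a}{\nu_a}=\frac{m\mu}4=\frac{m\mu^+}8 .$$

*Grids.* There is $\kappa\in(0,1]$, depending only on $q$, such that $\kappa\min\{r^q,m\}\le v^-(r)\le v^+(r)\le r^q/\kappa$ for $r\ge1$. Write $\Lambda=\|\Sigma\|_{q+1}$, so that $\Lambda\ge\lambda_1\ge\operatorname{tr}\Sigma/m$.

For $\mu\ge\Lambda$, the sum in (6) with $v^-$ is at most $\kappa^{-1}(\Lambda^{q+1}/\mu^q+\operatorname{tr}\Sigma/m)\le2\Lambda/\kappa$. Hence $\mu^-\le2\Lambda/\kappa$. For $\mu\ge\lambda_1$, the sum with $v^+$ is at least $\kappa\Lambda^{q+1}/\mu^q$. Hence $\mu^+\ge\kappa^{1/(q+1)}\Lambda$. $\square$

## Appendix H: Proof for Proposition 8

Play $N$ epochs of length $\ell$, and fill the remaining rounds as in Appendix D. In epoch $h$, every instance is $(\mathbf e_h+\mathbf e_{N+1})/\sqrt2$.

Draw independent bits $\xi_{k,h}$, each equal to one with probability $1/4$, and put $\epsilon=1/(3K)$. Given the bits, the labels are independent. Those of task $k$ in epoch $h$ have mean $\epsilon(1-2\xi_{k,h})$.

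The comparator with rows $\mathbf w^k=\sqrt2\,(\mathbf e_{N+1}-\delta\sum_h\xi_{k,h}\mathbf e_h)$ satisfies $\|W\|_B^2\le2m+2(b+1)mN\delta^2\le U^2$. Its margins $1-\delta\xi_{k,h}$ lie in $[0,1]$, so its expected loss per slot is $1-\mathbb Ey-\epsilon\delta/4$.

Fix a slot at node $i$. Let $\bar y\in[-\epsilon,\epsilon]$ be the conditional mean of its label, given the allocation and the labels that can reach it. Every prediction has conditional expected loss at least $1-|\bar y|$.

Suppose at most $K$ of these labels belong to the same task and epoch. Then the posterior odds of $\xi_{k,h}=1$ are at most

$$\frac13\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^K\le\frac13\Big(1+\frac1K\Big)^K<1,$$

and so $\bar y\ge0$.

The number of such labels is a sum of independent indicators, one for each earlier round of the epoch. Its mean is at most $(\ell-1)|N_i(\ell-1)|/m<1$. It therefore exceeds $K$ with probability at most $1/(K+1)!\le2^{-K}\le\delta/16$.

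The learner's expected loss per slot is thus at least $1-\mathbb Ey-\epsilon\delta/8$. Since $N\ge T/(2\ell)$, the expected regret is at least

$$\frac{mN\ell\,\epsilon\delta}8=\frac{U\ell\sqrt{mN}}{48K\sqrt{b+1}}\ge\frac U{68K}\sqrt{\frac{mT\ell}{b+1}}.\qquad\square$$
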